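# A Berry-Esseen bound for the maximal deviation of multivariate kernel distribution estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The law of the maximal deviation between a kernel estimator and a $d$-variate cumulative distribution function (cdf) is approximated by its Gaussian counterpart with error $O\{n^{-1/2}(\log n)^{4d+18}\}$, at all thresholds exceeding the scaled bias by at least $1/\log n$. The observations are strictly stationary and geometrically strongly mixing. They either satisfy a lower bound on long-run variances or are functions of a geometrically mixing Markov chain. The cdf and the bandwidths are arbitrary, and in this generality the exponent $1/2$ cannot be improved. Zero bandwidth gives the multivariate Kolmogorov-Smirnov statistic, for which the best earlier exponent known to us when $d\ge3$ is $1/4$, even for independent data. Under the variance bound, Lipschitz marginals, a finite mean and sufficient undersmoothing with a compactly supported kernel, a data-driven simultaneous confidence band has coverage error of the same order.

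**Keywords:** Berry-Esseen bound; confidence band; dyadic box; kernel; Kolmogorov-Smirnov statistic; maximal deviation; rate of convergence; strongly mixing

**Short Running Title.** Maximal Deviation of Distribution Estimators

## 1. Introduction

Consider a strictly stationary sequence $\{X_i\}$ of vectors in $\mathbb R^d$ with cdf $F$, and write $F_n$ for the empirical cdf of $X_1,\dots,X_n$. Given a kernel $K$ and bandwidths $h=(h_1,\dots,h_d)$, let $\mu$ be the product of the signed measures $h_a^{-1}K(u_a/h_a)\,du_a$, where a factor with $h_a=0$ means the unit mass at $0$. The kernel estimator of $F$ and its maximal deviation are

$$
\hat F(x)=\int F_n(x-u)\,\mu(du),\qquad D_n=\|\hat F-F\|=\sup_{x\in\mathbb R^d}|\hat F(x)-F(x)|. \tag{1.1}
$$

For $h=0$, $D_n$ is the Kolmogorov-Smirnov statistic.

Following the univariate work of Yamato (1973), Liu and Yang (2006) studied $\hat F$ under geometric strong mixing. They obtained asymptotic normality at a fixed point from the Berry-Esseen bound of Sunklodas (1984), and the almost sure rate $D_n=O(n^{-1/2}\log n)$. They examined the distribution of $D_n$ by simulation. Simultaneous inference on $F$, as in Wang, Cheng and Yang (2013), rests on this distribution, so one wants to know how accurately it can be approximated.

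For a scalar sum of weakly dependent variables, errors of order $n^{-1/2}$, with or without logarithms, are well established; see Tikhomirov (1980), Rio (1996) and Jirak (2016). Much less is known for $D_n$. With independent data, strong approximation gives this order up to logarithms for $d=1$ (Komlós, Major and Tusnády, 1975) and for the uniform law on the square (Tusnády, 1977). In higher dimensions its exponents decrease with $d$ (Massart, 1989).

Approximating the supremum directly gives the exponent $1/6$ (Chernozhukov, Chetverikov and Kato, 2014), improved to $1/4$ by Chernozhukov et al. (2022). The nearly optimal bounds of Lopes (2022), Chernozhukov, Chetverikov and Koike (2023) and Fang et al. (2023) need a well-conditioned covariance matrix, or well-conditioned $3\times3$ submatrices. This fails for a cdf evaluated on a fine grid. Under dependence the available exponents are smaller still; see Dedecker, Merlevède and Rio (2014) for absolute regularity, and Chang, Chen and Wu (2024), who reach $1/9$ under strong mixing.

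In this paper we obtain the exponent $1/2$ in every dimension, under Assumptions (A1)-(A3) of Section 2. The deviation is first written as a maximum of linear forms in a sum of vectors whose Euclidean length is only a power of $\log n$. For such vectors, the square root of the covariance matrix controls both the fourth moments and the Gaussian weight of the edges of a polytope (Lemmas A.4 and A.5). These two estimates match, and no lower bound on eigenvalues is needed.

Several ingredients are borrowed. The dyadic factorization of orthants is familiar in discrepancy theory (Matoušek, Nikolov and Talwar, 2020). Lemma A.5 is a smooth, second-order form of the normal cone argument of Nazarov (2003), and faces of higher codimension also appear in Fang et al. (2023). Small shifts are handled by Gaussian likelihood ratios as in Zhai (2018), and dependence by the expansion of Tikhomirov (1980). The induction on the sample size is Bergström's, as used by Rio (1996) and Bentkus (2003).

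Section 2 states Theorems 1 and 2. Section 3 gives examples, one of which shows that the exponent is sharp. The proofs are in the Appendix.

## 2. Asymptotic results

For a bounded Borel function $g$, put $\sigma^2(g)=\sum_{k\in\mathbb Z}\operatorname{cov}\{g(X_0),g(X_k)\}$. We use the following assumptions.

(A1) There are $K_0,\lambda_0>0$ such that, for all $k\ge1$,
$$
\alpha(k)=\sup_{B\in\sigma(X_s,s\le0),\ B'\in\sigma(X_s,s\ge k)}|P(B\cap B')-P(B)P(B')|\le K_0e^{-\lambda_0k}.
$$

(A2) The kernel $K$ is integrable and $\int K=1$.

(A3) At least one of the following holds.

- (a) There is a constant $A$ such that $\operatorname{var}g(X_0)\le A\sigma^2(g)$ for all bounded Borel $g$.
- (b) $X_i$ is a fixed measurable function of $\xi_i$, where $\{\xi_i\}$ is a stationary Markov chain, on any state space, that satisfies (A1).

(A4) The marginal cdfs of $X_0$ are Lipschitz, $E|X_0|<\infty$, $K$ vanishes outside $[-1,1]$, and $h_{\max}=\max_ah_a\to0$.

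Let $G$ be the centred Gaussian process with covariance $\sum_k\operatorname{cov}(I\{X_0\le x\},I\{X_k\le y\})$. Define its smoothed version and the scaled bias by
$$
G_h(x)=\int G(x-u)\,\mu(du),\qquad b_n=\sqrt n\,(E\hat F-F).
$$

**Theorem 1** *Under Assumptions (A1)-(A3), for all $n\ge3$ and $h\in[0,\infty)^d$,*
$$
\sup_{z\ge\|b_n\|+1/\log n}\left|P(\sqrt nD_n\le z)-P(\|G_h+b_n\|\le z)\right|\le\frac{C(\log n)^{4d+18}}{\sqrt n}.
$$
*The constant $C$ depends only on $d,K_0,\lambda_0,\|K\|_{L^1}$ and, in case (a), on $A$.*

No smoothness of $F$ is required. If $\|b_n\|\to0$, as in Liu and Yang (2006), every fixed $z>0$ is eventually in the stated range. The restriction on $z$ disappears in the following case.

**Corollary 1** *Assume (A1) and (A3)(a), and let at least one marginal cdf be continuous. Then*
$$
\sup_{z\ge0}\left|P(\sqrt n\|F_n-F\|\le z)-P(\|G\|\le z)\right|\le Cn^{-1/2}(\log n)^{4d+18}.
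$$

A confidence band requires an estimate of the law of $\|G_h\|$. A *grid* consists of points $r_1<\dots<r_J$, $J\le n^5$, on each axis, together with $r_0=-\infty$. Let $x^\circ$ be $x$ rounded down to the grid in each coordinate. A *dyadic box* is a product of intervals $(r_{(i-1)2^s},r_{i2^s}]$ with integers $i\ge1$, $s\ge0$. Let $\chi(y)$ be the vector of indicators of all dyadic boxes at $y$.

Binary expansion of the grid indices splits the orthant $(-\infty,x^\circ]$ into disjoint dyadic boxes. Let $e_x$ be the $0$-$1$ vector that lists them. Then
$$
I\{y\le x^\circ\}=\langle e_x,\chi(y)\rangle,\qquad |e_x|^2+|\chi(y)|^2\le C(\log n)^d. \tag{2.1}
$$
Put $v_x=\int e_{x^\circ-u}\,\mu(du)$. This vector depends on $x$ only through $x^\circ$.

For the band, take the grid $\{j/n^2:|j|\le n^4\}$ and the lag $l=\lceil\log^2n\rceil$. With $\bar\chi=n^{-1}\sum_i\chi(X_i)$, let
$$
\hat\Omega=n^{-1}\sum_{1\le i,j\le n,\ |i-j|\le l}\{\chi(X_i)-\bar\chi\}\{\chi(X_j)-\bar\chi\}^\top .
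$$
As in Politis (2011), let $\hat\Omega_+$ be $\hat\Omega$ with its negative eigenvalues set to zero. For fixed $\gamma\in(0,1)$, let $\hat c$ be the $(1-\gamma)$-quantile, given the data, of $\max_x|\langle v_x,Z^*\rangle|$, where $Z^*\sim N(0,\hat\Omega_+)$.

**Theorem 2** *Under Assumptions (A1), (A2), (A3)(a) and (A4), as $n\to\infty$,*
$$
P\left\{|\hat F(x)-F(x)|\le\frac{\hat c}{\sqrt n}\text{ for all }x\in\mathbb R^d\right\}=1-\gamma+O\left\{\frac{(\log n)^{4d+18}}{\sqrt n}+\|b_n\|\log^3n\right\}.
$$

If $K$ has order $p+1$ and the derivatives of $F$ of that order are bounded, Taylor's formula gives $\|b_n\|=O(n^{1/2}h_{\max}^{p+1})$. The bias term is then absorbed whenever $h_{\max}^{p+1}=O(n^{-1})$.

We have not optimized the power of the logarithm or the size of the grid. We do not know whether Theorem 1 holds without (A3).

## 3. Examples

### 3.1 Independent observations

Here (A1) is trivial and (A3)(a) holds with $A=1$. The constant in Theorem 1 is therefore uniform over all distributions on $\mathbb R^d$.

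To see that the exponent is sharp, take $h=0$ and let all coordinates of $X_i$ equal one Bernoulli$(1/2)$ variable $B_i$. Then $\sqrt nD_n=n^{-1/2}|\sum B_i-n/2|$ has atoms of mass at least $cn^{-1/2}$ in $[1,2]$, whereas $\|G\|$ has a continuous law.

### 3.2 Markov models

A stationary geometrically ergodic chain satisfies (A1); see Bradley (2005), Section 3. Theorem 1 thus applies to every vector-valued function of such a chain. This includes lagged vectors $X_i=(\xi_i,\xi_{i-1})$, for which (A3)(a) typically fails, since $g(x)=u(x_1)-u(x_2)$ has $\sigma^2(g)=0$.

Suppose next that the transition operator $\mathsf P$ has norm $\rho<1$ on centred $L^2$ functions. Then $\alpha(k)\le\rho^k$. For centred $g$, put $\tilde g=\sum_{k\ge0}\mathsf P^kg$, so that $g=\tilde g-\mathsf P\tilde g$ and
$$
\sigma^2(g)=\|\tilde g\|_2^2-\|\mathsf P\tilde g\|_2^2\ge\frac{1-\rho}{1+\rho}\|g\|_2^2 .
$$
Hence (A3)(a) holds for functions of this chain. In particular, Theorem 2 covers stationary Gaussian first-order vector autoregressions with nonsingular innovation covariance.

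### 3.3 Conditional survival curves

For $d=2$ and $I=(a,b]$ with $P(X_{01}\in I)>0$, Liu and Yang (2006) estimate $S_I(y)=P(X_{02}>y\mid X_{01}\in I)$ by substituting $\hat F$ for $F$. On the event in Theorem 2, their estimator satisfies
$$
|\hat S_I(y)-S_I(y)|\le\frac{4\hat c}{\sqrt n\,|\hat F(b,\infty)-\hat F(a,\infty)|}
$$
for all $y$ and all such $I$ with nonzero denominator. These bounds are conservative, but they remain valid when the intervals are chosen after looking at the data.

## Appendix

### A.1 Preliminaries

The constants $c,C$ may change from line to line. We take $n$ large, since small $n$ are covered by enlarging $C$. For matrices, $\|\cdot\|$ is the operator norm, $\preceq$ is the semidefinite order, and $\langle B,B'\rangle=\operatorname{tr}(B^\top B')$. All dimensions are at most $n^{7d}$.

Put $L=\log n$ and $m=\lceil C_1L\rceil$. A quantity is *negligible*, written $\mathcal N$, if it is bounded by $n^Ce^{-cm}$ with $c,C$ independent of $C_1$. A sum of polynomially many negligible terms is negligible. We fix $C_1$ so large that all negligible quantities below are at most $n^{-10}$.

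**Lemma A.1** *The following known inequalities hold.*

(i) (Bosq, 1998, Chapter 1) *If $V$ depends on times $\le0$ and $V'$ on times $\ge k$, then $|\operatorname{cov}(V,V')|$ is at most $4\alpha(k)\|V\|_\infty\|V'\|_\infty$, and at most $C\alpha(k)^{1/2}\|V\|_\infty\|V'\|_2$.*

(ii) (Nazarov, 2003; Chernozhukov, Chetverikov and Kato, 2017) *If $Y_1,\dots,Y_N$ are centred and jointly Gaussian with variances at least $s^2>0$, then for any $t_i$ and $x\ge0$,*
$$
P\{0\le\max_i(Y_i-t_i)\le x\}\le(\sqrt{2\log N}+2)\,x/s.
$$

(iii) (Pisier, 1986, Theorem 2.2) *For a smooth function $\Psi$ of a standard Gaussian vector and $p\ge2$, $\|\Psi-E\Psi\|_p\le C\sqrt p\,\big\||\nabla\Psi|\big\|_p$ with $C$ absolute.*

(iv) (Tropp, 2011) *Let $M$ be a sum of symmetric $q\times q$ martingale differences of norm at most $B$, with predictable quadratic variation $V$. Then*
$$
P(\|M\|\ge x,\ \|V\|\le v)\le2q\exp\{-x^2/(2v+2Bx/3)\}.
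$$

**Lemma A.2** *Let $W_k$ be centred symmetric matrices, given by a fixed function of terms $k,\dots,k+l$ of a stationary sequence satisfying (A1), where $0\le l\le n$. If $\|W_k\|\le B$ and $\|EW_k^2\|\le v$, then outside an event of negligible probability*
$$
\Big\|\sum_{k=1}^nW_k\Big\|\le C\left\{\sqrt{nvm(l+m)}+Bm(l+m)\right\}.
$$

**Proof.** Let $E_k$ denote conditional expectation given the terms up to time $k-m$. Apply Lemma A.1(i) to each entry, followed by Markov's inequality. Outside an event of negligible probability, $\|E_kW_k\|\le B/n$ and $\|E_kW_k^2-EW_k^2\|\le B^2/n$ for all $k\le n$.

Along each residue class modulo $l+m$, the matrices $W_k-E_kW_k$ are martingale differences. Off the exceptional event, their predictable variation has norm at most $nv/(l+m)+3B^2$. Apply Lemma A.1(iv) to each class and add the $l+m$ bounds. $\square$

Let $U$ have law $|\mu|/|\mu|(\mathbb R^d)$ and be independent of $X_0$. Call a grid *fine* if on each axis every open gap, including the two unbounded ones, has probability at most $Cn^{-2}$ under both $X_0$ and $X_0+U$. The marginal quantiles of orders $j/n^2$ of these two vectors always form a fine grid. Under (A4), the grid of Theorem 2 is fine.

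Put $\chi_k=\chi(X_k)-E\chi(X_0)$ and $\Omega=\sum_kE\chi_0\chi_k^\top$. The increments of $G$ over the dyadic boxes form a vector $Z_G\sim N(0,\Omega)$.

**Lemma A.3** *The process $G$ has a bounded right-continuous version. For a fine grid, with probability at least $1-C/n$,*
$$
\sup_x\Big|\sqrt n\{\hat F(x)-E\hat F(x)\}-n^{-1/2}\sum_{k=1}^n\langle v_x,\chi_k\rangle\Big|\le\frac{CL^2}{\sqrt n},\qquad \sup_x|G_h(x)-\langle v_x,Z_G\rangle|\le\frac{CL^2}{\sqrt n}.
$$

**Proof.** Let $Y_x(y)=\mu\{u:y+u\le x\}$, so that $\hat F(x)=n^{-1}\sum Y_x(X_k)$. The difference $|Y_x-Y_{x^\circ}|$ is at most a sum of $d$ functions $y\mapsto|\mu|\{u:y_a+u_a\in I\}$, where $I$ is a gap. These functions are bounded, polynomial in number, and have means at most $Cn^{-2}$. By Lemma A.2, replacing $x$ by $x^\circ$ changes $\sqrt n(\hat F-E\hat F)$ by at most $CL^2/\sqrt n$, uniformly in $x$.

For $|g|\le C$, we have $|\operatorname{cov}\{g(X_0),g(X_k)\}|\le C\min\{E|g(X_0)|,\alpha(k)\}$. Hence
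$$
\sigma^2(g)\le C\{E|g(X_0)|\}^{1/2}. \tag{A.1}
$$
The canonical metric of $G_h$ is $\sigma(Y_x-Y_y)$. By (A.1) and the use of quantile grids, its covering numbers at radius $\varepsilon$ are at most $(C/\varepsilon)^{4d}$. Moreover $\sigma(Y_x-Y_{x^\circ})\le Cn^{-1/2}$. Dudley's entropy theorem, with $h=0$, gives the stated version of $G$. Together with Gaussian concentration (Ledoux and Talagrand, 1991), it gives $\sup_x|G_h(x)-G_h(x^\circ)|\le C\sqrt{L/n}$ with probability at least $1-1/n$.

These bounds also hold with $h=0$. Apply them first to round $x$ to $x^\circ$, and then, under the integral against $\mu$, to round $x^\circ-u$. The result follows from (2.1). $\square$

### A.2 Proof of Theorem 1

In Lemmas A.4-A.8, $\{\eta_k\}$ is a centred stationary sequence in $\mathbb R^q$ satisfying (A1). Write
$$
S_k=\sum_{i=1}^k\eta_i,\qquad \Sigma=\sum_{k\in\mathbb Z}E\eta_0\eta_k^\top,\qquad T=(\Sigma+n^{-1}I)^{1/2},\qquad \tilde S_k\sim N(0,k\Sigma).
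$$
We assume
$$
|\eta_k|\le1,\qquad E\eta_0\eta_0^\top\preceq CT^2. \tag{A.2}
$$
Lemma A.1(i) gives $\|\Sigma\|\le C$, so $\Sigma\preceq T^2\preceq CT$. It also gives $\operatorname{tr}\Sigma\le1+2\sum_{k\ge1}\min\{1,4q\alpha(k)\}\le CL$.

Let $a_1,\dots,a_N$, with $N\le n^{7d}$, satisfy
$$
a_i^\top Ta_i=1,\qquad |a_i|\le\Gamma,\qquad 1\le\Gamma\le n^{1/10}.
$$
Put $\rho_{ij}=a_i^\top Ta_j$ and $M_t(w)=\max_i(\langle a_i,w\rangle-t_i)$ for $t\in\mathbb R^N$. Since $1\le|a_i|^2a_i^\top T^2a_i$, we have $a_i^\top\Sigma a_i\ge1/(2\Gamma^2)$. Lemma A.1(ii) yields
$$
P\{|M_t(\tilde S_k)|\le x\}\le C\Gamma\sqrt m\,x/\sqrt k. \tag{A.3}
$$

**Lemma A.4** *For every $u\in\mathbb R^q$, $\|\langle u,\eta_0\rangle\|_4^2\le Cu^\top Tu$.*

**Proof.** Let $V$ be a real random variable with $\|V\|_2\le1$, and put $B=E(V\eta_0\eta_0^\top)$. By (A.2), $|Bv|\le E|V\langle v,\eta_0\rangle|\le C|Tv|$ for all $v$. Thus $B^2\preceq C^2T^2$. The matrix square root is operator monotone, so $B\preceq(B^2)^{1/2}\preceq CT$. Therefore $E(V\langle u,\eta_0\rangle^2)\le Cu^\top Tu$. Take the supremum over $V$. $\square$

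To smooth the indicator of $\{M_t\le0\}$, define
$$
p_i(w)=e^{\langle a_i,w\rangle-t_i},\quad Q=\sum_ip_i,\quad H=e^{-Q},\quad H_i=p_iH,\quad H_{ij}=p_ip_jH.
$$
The sums $\sum H_i=Qe^{-Q}$ and $\sum H_{ij}=Q^2e^{-Q}$ are at most $1$. Where $|M_t|\ge m$, both sums and $|H-I\{M_t\le0\}|$ are negligible.

In the next three lemmas, $\Lambda$ is a matrix with
$$
\Lambda\succeq\tau^2T^2,\qquad 1\le\tau^2\le2n.
$$
We write $Z\sim N(0,\Lambda)$, $Z'\sim N(0,\Lambda/2)$, $\bar g(w)=Eg(w+Z)$ and $\kappa=\Gamma\sqrt m/\tau$. Gaussian vectors are independent of the data. Note that
$$
(Ta_i)^\top\Lambda^{-1}(Ta_i)\le\Gamma^2/\tau^2=\kappa^2/m. \tag{A.4}
$$

**Lemma A.5** *For all $w$ and $t$,*
$$
\sum_i\bar H_i(w)\le C\kappa,\qquad \sum_{i,j}(1-\rho_{ij}^2)\bar H_{ij}(w)\le C\kappa^2 .
$$

**Proof.** By changing $t$ we may take $w=0$. Let $\psi=\log(1+Q)$, $\pi_i=p_i/(1+Q)$ and $\omega_i=p_i/(1+Q)^2$. Then $\nabla\psi=\sum\pi_ia_i$ with $\sum\pi_i<1$. By the Cauchy-Schwarz inequality,
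$$
\nabla^2\psi=\sum_i\pi_ia_ia_i^\top-\nabla\psi\nabla\psi^\top\succeq\sum_i\omega_ia_ia_i^\top .
$$

The map $\Phi(x)=x+\kappa^{-1}T\nabla\psi(x)$ is injective, because $T^{-1}\Phi$ is the gradient of a strictly convex function. Expanding a Gram determinant in its nonnegative principal minors gives
$$
\det D\Phi\ge\det\Big(I+\kappa^{-1}\sum_i\omega_iT^{1/2}a_ia_i^\top T^{1/2}\Big)\ge\kappa^{-1}\sum_i\omega_i+\kappa^{-2}\sum_{i<j}\omega_i\omega_j(1-\rho_{ij}^2).
$$

Let $\phi$ be the density of $Z$, and let $\mathcal E=\{x:\max_i|\langle\Lambda^{-1}Ta_i,x\rangle|\le\kappa\}$. By (A.4), $P(Z\notin\mathcal E)\le2Ne^{-m/2}$. For $x\in\mathcal E$, the displacement $y=\Phi(x)-x$ satisfies $|\langle\Lambda^{-1}y,x\rangle|\le1$ and $y^\top\Lambda^{-1}y\le1$. Hence $\phi(\Phi(x))\ge e^{-3/2}\phi(x)$, and a change of variables gives
$$
1\ge\int_{\mathcal E}\phi(\Phi(x))\det D\Phi(x)\,dx\ge e^{-3/2}E\{I_{\mathcal E}(Z)\det D\Phi(Z)\}.
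$$
Finally, $H_i\le2\omega_i$ and $H_{ij}\le13\omega_i\omega_j$, and the event $Z\notin\mathcal E$ contributes a negligible amount. $\square$

**Lemma A.6** *There are at most $2N^2$ functions $g_\iota$, bounded by $n$, and linear forms $c_\iota$, such that for every matrix $B$*
$$
\langle B,\nabla^2\bar H(w)\rangle=\sum_\iota c_\iota(B)\,Eg_\iota(w+Z').
$$
*They have the following properties.*

(i) *If $B$ is random and $\|u^\top Bu\|_2\le\delta\,u^\top Tu$ for all $u$ of the form $a_i$ or $a_i\pm a_j$, then $\|c_\iota(B)\|_2\le2\delta$.*

(ii) *The sum $W(w)=\sum_\iota E|g_\iota(w+Z')|$ is at most $C\kappa^2$.*

(iii) *If $|M_t(w)|\ge x_\Lambda:=m+\max_i(m\,a_i^\top\Lambda a_i)^{1/2}$, then $W(w)$ and $|\bar H(w)-I\{M_t(w)\le0\}|$ are negligible.*

**Proof.** Put $B_{ij}=a_i^\top Ba_j$, and let $\partial_i$ denote the derivative in the direction $Ta_i$. Direct differentiation gives
$$
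\langle B,\nabla^2H\rangle=\sum_{i,j}B_{ij}H_{ij}-\sum_iB_{ii}H_i,\qquad \partial_iH_i=H_i-\sum_j\rho_{ij}H_{ij}.
$$
Substitute the second identity into the first and symmetrize in $i,j$. This gives
$$
\langle B,\nabla^2H\rangle=-\sum_iB_{ii}\,\partial_iH_i+\sum_{i,j}\tilde c_{ij}H_{ij},\qquad \tilde c_{ij}=\frac s2\left\{(1-|\rho_{ij}|)(B_{ii}+B_{jj})-u^\top Bu\right\},
$$
where $s=\pm1$ satisfies $s\rho_{ij}=|\rho_{ij}|$, and $u=a_i-sa_j$. Note that $u^\top Tu=2(1-|\rho_{ij}|)$. In particular, $\tilde c_{ij}=0$ when $|\rho_{ij}|=1$.

Let $Z''$ be an independent copy of $Z'$. Take
$$
c_i=B_{ii},\qquad g_i(x)=-E\,\partial_iH_i(x+Z''),
$$
and, for $|\rho_{ij}|<1$,
$$
c_{ij}=\frac{\tilde c_{ij}}{1-\rho_{ij}^2},\qquad g_{ij}(x)=(1-\rho_{ij}^2)EH_{ij}(x+Z'').
$$
This gives the representation. Under the hypothesis of (i), $\|\tilde c_{ij}\|_2\le2\delta(1-|\rho_{ij}|)$, which proves (i).

Gaussian integration by parts gives $g_i(x)=-E\{H_i(x+Z'')\langle2\Lambda^{-1}Ta_i,Z''\rangle\}$. By (A.4), $|g_i(x)|\le2\kappa\,EH_i(x+Z'')+\mathcal N$. Therefore
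$$
W\le2\kappa\sum_i\bar H_i+\sum_{i,j}(1-\rho_{ij}^2)\bar H_{ij}+\mathcal N .
$$
Lemma A.5 now gives (ii). In case (iii), except with negligible probability, $M_t(w+Z)$ has the sign of $M_t(w)$ and modulus at least $m$. $\square$

**Lemma A.7** *Suppose also that $\Lambda\succeq m^8I$, and let $j\ge m(m+1)$. Let $V$ be a function of $\eta_{j-m},\dots,\eta_j$ with $\|V\|_2\le C$. Let $y_1$ be a function of $\eta_{j-2m+1},\dots,\eta_j$ and of an independent variable, with $|y_1|\le3m$ and $Ey_1y_1^\top\preceq Cm^2T^2$. Put $w_r=S_{j-(r+2)m}$. If $|g|\le n$, then*
$$
\left|E\{Vg(w_0+y_1+Z')\}-EV\,Eg(w_0+Z')\right|\le\frac{Cm^2}{\tau}\sum_{r=1}^{m-1}2^{-r}E|g(w_r+Z')|+\mathcal N .
$$

**Proof.** For $2\le s\le m$, put $y_s=w_{s-2}-w_{s-1}$. Write $Z'=Z_1+\dots+Z_m$ with independent $Z_s\sim N(0,\Lambda')$, where $\Lambda'=\Lambda/(2m)$. Let $E_Z$ integrate over these vectors, and let $E_\eta$ integrate over everything else. Shifting $Z_s$ by $y_s$ amounts to multiplying by the likelihood ratio
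$$
R_s=\exp\{\langle\Lambda'^{-1}y_s,Z_s\rangle-y_s^\top\Lambda'^{-1}y_s/2\}.
$$
Since $y_s^\top\Lambda'^{-1}y_s\le18m^{-5}$, the Gaussian moment formula and Lemma A.1(iii) give, for all values of the data,
$$
(E_ZR_s^m)^{1/m}\le2,\qquad (E_Z|R_s-1|^m)^{1/m}\le1/2. \tag{A.5}
$$

We use the identity
$$
\prod_{s=1}^mR_s=\sum_{r=0}^{m-1}\ \prod_{s\le r}(R_s-1)\prod_{s\ge r+2}R_s+\prod_{s=1}^m(R_s-1).
$$
Multiply it by $Vg(w_{m-1}+Z')$, take expectations, and turn the factors with $s\ge r+2$ back into shifts. The last product contributes at most $Cn2^{-m}$. With $V_r=V\prod_{s\le r}(R_s-1)$, we obtain
$$
E\{Vg(w_0+y_1+Z')\}=\sum_{r=0}^{m-1}E\{V_r\,g(w_r+Z')\}+\mathcal N .
$$
The observations entering $V_r$ and $w_r$ are at least $m$ apart. Apply Lemma A.1(i) conditionally on the auxiliary variables. It shows that the $r$-th term equals
$$
E_Z\{\Psi_r\,E_\eta g(w_r+Z')\}+\mathcal N,\qquad \Psi_r=E_\eta V_r .
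$$
Here $\Psi_0=EV$, which gives the main term.

For $r\ge1$, $\Psi_r$ has mean zero in $Z_1$. Its gradient with respect to $\Lambda'^{-1/2}Z_1$ is $E_\eta(\tilde V\Lambda'^{-1/2}y_1)$, where $\tilde V=VR_1\prod_{s=2}^r(R_s-1)$. Since $Ey_1y_1^\top\preceq Cm^3\tau^{-2}\Lambda'$, this gradient has length at most $Cm^{3/2}\tau^{-1}(E_\eta\tilde V^2)^{1/2}$. Lemma A.1(iii), Minkowski's inequality and (A.5) give
$$
(E_Z|\Psi_r|^m)^{1/m}\le Cm^22^{-r}/\tau .
$$

To finish, apply Hölder's inequality with $Y=E_\eta|g(w_r+Z')|$. Because $0\le Y\le n$,
$$
\|Y\|_{m/(m-1)}\le n^{1/m}(EY)^{1-1/m}\le e\,EY+ne^{1-m}.\qquad\square
$$

**Lemma A.8** *Under (A.2),*
$$
\sup_t\left|P\{M_t(S_n)\le0\}-P\{M_t(\tilde S_n)\le0\}\right|\le C\Gamma^4L^6/\sqrt n .
$$

**Proof.** Let $\delta_k$ be this supremum with $S_k,\tilde S_k$ in place of $S_n,\tilde S_n$, and put $\delta_*=\max_{k\le n}\sqrt k\,\delta_k$. Let $\tau_*\in[m^4,\sqrt n]$, to be chosen at the end. No constant below depends on $\tau_*$.

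Put $j_0=m(m+1)$. If $k<4j_0$, then trivially $\sqrt k\,\delta_k\le Cm$. So fix $k\in[4j_0,n]$, and define
$$
\tau_j^2=k-j+\tau_*^2,\qquad \Lambda_j=\tau_j^2\Sigma+\tau_*^2I,\qquad 0\le j\le k.
$$
Then $\Lambda_j\succeq\tau_j^2T^2$, $\Lambda_j\succeq m^8I$ and $x_{\Lambda_j}\le C\Gamma\sqrt m\,\tau_j$. Let $f_j$ be $\bar H$ formed with $\Lambda_j$.

Shift all thresholds by $\pm2x_{\Lambda_k}$, and use Lemma A.6(iii) and (A.3). This gives
$$
\delta_k\le\sup_t|Ef_k(S_k)-Ef_k(\tilde S_k)|+C\Gamma^2m\tau_*/\sqrt k. \tag{A.6}
$$
We have $Ef_k(\tilde S_k)=Ef_{j_0}(\tilde S_{j_0})$. By Lemma A.5, $|\nabla f_{j_0}|\le C\Gamma^2\sqrt{m/k}$, while $E|S_{j_0}|+E|\tilde S_{j_0}|\le Cm^2$. Hence
$$
|Ef_k(S_k)-Ef_k(\tilde S_k)|\le\frac{C\Gamma^2m^{5/2}}{\sqrt k}+\sum_{j=j_0+1}^k|\epsilon_j|,\qquad \epsilon_j=Ef_j(S_j)-Ef_{j-1}(S_{j-1}). \tag{A.7}
$$

Fix $j$, and write $f=f_j$. Let $\zeta\sim N(0,\Sigma)$ be independent of the data. Taylor's formula and the heat equation give
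$$
\begin{aligned}
\epsilon_j={}&E\langle\nabla f(S_{j-m-1}),\eta_j\rangle
+\sum_{i=1}^m\int_0^1E\langle\eta_j\eta_{j-i}^\top,\nabla^2f(S_{j-i-1}+\theta\eta_{j-i})\rangle\,d\theta\\
&+\int_0^1(1-\theta)E\langle\eta_j\eta_j^\top,\nabla^2f(S_{j-1}+\theta\eta_j)\rangle\,d\theta
-\frac12\int_0^1E\langle\Sigma,\nabla^2f(S_{j-1}+\sqrt\theta\,\zeta)\rangle\,d\theta .
\end{aligned}
$$
The first term is negligible by Lemma A.1(i). Since $\operatorname{tr}\Sigma\le CL$ and $\|\nabla^2f\|\le2\Gamma^2$, replacing $\zeta$ by $\zeta I\{|\zeta|\le m\}$ has a negligible effect.

Each remaining expectation has the form $E\langle B,\nabla^2f(S_{j-2m}+y_1)\rangle$. By (A.2), $y_1$ satisfies the conditions of Lemma A.7. By Lemma A.4 and the bound $\Sigma\preceq CT$, the matrix $B$ satisfies the hypothesis of Lemma A.6(i) with $\delta=C$.

Apply Lemma A.7 with $V=c_\iota(B)$ and $g=g_\iota$, sum over $\iota$, and use Lemma A.6(ii)-(iii). The expectation becomes
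$$
\langle EB,E\nabla^2f(S_{j-2m})\rangle+O(\Gamma^2m^3\tau_j^{-3}P_j)+\mathcal N,\qquad P_j=\max_{j-j_0\le i\le j}P\{|M_t(S_i)|\le x_{\Lambda_j}\}.
$$
By the definition of $\Sigma$, the main terms cancel, apart from the negligible covariances at lags above $m$. Thus
$$
|\epsilon_j|\le C\Gamma^2m^4\tau_j^{-3}P_j+\mathcal N .
$$

For $j\le k/2$, use $P_j\le1$ and $\tau_j^2\ge k/2$. For $j>k/2$, all indices in $P_j$ are at least $k/4$. Then (A.3) and the definition of $\delta_*$ give
$$
P_j\le C(\delta_*+\Gamma^2m\tau_j)/\sqrt k .
$$
Also $\sum_j\tau_j^{-3}\le3/\tau_*$ and $\sum_j\tau_j^{-2}\le CL$. Inserting these bounds in (A.6) and (A.7), and maximizing over $k$, we find
$$
\delta_*\le C_2\left(\Gamma^2m^4\delta_*/\tau_*+\Gamma^4m^6+\Gamma^2m\tau_*\right)
$$
with $C_2\ge1$. The choice $\tau_*=2C_2\Gamma^2m^4$ gives $\delta_*\le C\Gamma^4m^6$. $\square$

**Proof of Theorem 1.** Take a fine grid, and let $\beta=CL^{d/2+1}$ with $C$ large. We first construct a sequence that satisfies (A.2) with $\Sigma=\Omega/\beta^2$.

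Under (A3)(a), take $\eta_k=\chi_k/\beta$.

Under (A3)(b), we use the martingale approximation of Gordin (1969). Put
$$
u_k=\sum_{s=1}^mE(\chi_{k+s}\mid\xi_k),\qquad \eta_k=(\chi_k+u_k-u_{k-1})/\beta .
$$
Then $|\eta_k|\le1$ by (2.1), and $\eta_k$ is a function of $(\xi_{k-1},\xi_k)$. The added terms telescope, so $\Sigma=\Omega/\beta^2$. By the Markov property, $\eta_k$ is a martingale difference plus the remainder $E(\chi_{k+m}\mid\xi_{k-1})/\beta$. In every unit direction, the $L^2$ norm and the long-run variance of this remainder are negligible, by Lemma A.1(i) and the argument for (A.1). For a martingale difference, the variance and the long-run variance agree. Hence $E\eta_0\eta_0^\top\preceq2\Sigma+\mathcal NI\preceq2T^2$.

In both cases, $|\beta v_x|\le CL^{d+1}$, and $\langle\beta v_x,S_n\rangle$ differs from $\sum_k\langle v_x,\chi_k\rangle$ by at most $CL^{d+1}$.

Next we remove the points of small variance. Let $s=c/L^2$ and $\mathcal X=\{x:v_x^\top\Omega v_x\ge s^2\}$. For $x\notin\mathcal X$, (A.2) gives $E\langle\beta v_x,\eta_0\rangle^2\le Cs^2$. By Lemma A.2, outside an event of negligible probability,
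$$
\max_{x\notin\mathcal X}n^{-1/2}|\langle\beta v_x,S_n\rangle|\le C(Ls+L^{d+3}n^{-1/2})\le1/(2L), \tag{A.8}
$$
provided $c$ is small. The same bound holds for $\tilde S_n$ by Gaussian tails.

For a bounded right-continuous function $b$, put
$$
\Xi(w)=\sup_{x\in\mathcal X}|n^{-1/2}\langle\beta v_x,w\rangle+b(x)|,\qquad z_0=\|b\|+1/(2L),
$$
with $\sup\emptyset=0$. By Lemma A.3 and (A.8), with probability at least $1-C/n$,
$$
\left|\max\{\|\sqrt n(\hat F-E\hat F)+b\|,z_0\}-\max\{\Xi(S_n),z_0\}\right|\le CL^{d+1}/\sqrt n. \tag{A.9}
$$
The same relation holds between $\|G_h+b\|$ and $\Xi(\tilde S_n)$, on taking $\tilde S_n=\sqrt nZ_G/\beta$.

The set $\{\Xi\le z\}$ has the form $\{M_t\le0\}$. Its normals $a_i$ are the vectors $\pm\beta v_x$, $x\in\mathcal X$, rescaled so that $a_i^\top Ta_i=1$. There are at most $2(J+1)^d$ of them. Since $T\succeq c\Sigma$, we may take
$$
\Gamma=CL^{d+1}/s=CL^{d+3}.
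$$
By Lemma A.8, the cdfs of $\Xi(S_n)$ and $\Xi(\tilde S_n)$ differ by at most $CL^{4d+18}/\sqrt n$.

By Lemma A.1(ii), $\Xi(\tilde S_n)$ falls in any interval of length $x$ contained in $(0,\infty)$ with probability at most $CL^{5/2}x$. For $z\ge\|b\|+1/L$, the errors in (A.9) therefore cost at most $CL^{d+4}/\sqrt n$. Taking $b=b_n$ proves the theorem. $\square$

Taking $b=0$ in the last step also shows that, for $z\ge1/L$ and $x\ge0$,
$$
P(z\le\|G_h\|\le z+x)\le CL^{5/2}x+CL^{d+4}/\sqrt n. \tag{A.10}
$$

**Proof of Corollary 1.** By Theorem 1 and monotonicity in $z$, it suffices to show that $P(\|G\|\le1/L)=O(n^{-1/2})$. Suppose the first marginal $F_1$ is continuous, and let $\mathbb B$ be a Brownian bridge. By (A3)(a), the covariance of $G(\cdot,\infty,\dots,\infty)$ dominates that of $A^{-1/2}\mathbb B\circ F_1$ in the semidefinite order. The inequality of Anderson (1955) and Kolmogorov's formula give
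$$
P(\|G\|\le1/L)\le P(\|\mathbb B\|\le\sqrt A/L)\le Ce^{-cL^2}.\qquad\square
$$

### A.3 Proof of Theorem 2

We keep the notation of the proof of Theorem 1, with $\eta_k=\chi_k/\beta$ and $b=0$. Put $\hat\Sigma=\hat\Omega/\beta^2$, $\hat\Sigma_+=\hat\Omega_+/\beta^2$ and $\varepsilon=L^8/n$.

**Lemma A.9** *Let $\mathcal U$ be a fixed set of polynomially many vectors. With probability at least $1-C/n$,*
$$
\hat\Sigma_+\succeq(\Sigma-\varepsilon I)/2,\qquad |u^\top(\hat\Sigma_+-\Sigma)u|\le CL^8n^{-1/2}\,u^\top Tu\quad\text{for all }u\in\mathcal U .
$$

**Proof.** Every use of Lemma A.2 below excludes an event of negligible probability. Put
$$
B_k=\eta_k\eta_k^\top+\sum_{i=1}^l(\eta_k\eta_{k+i}^\top+\eta_{k+i}\eta_k^\top),\qquad \Delta=n^{-1}\sum_{k=1}^n(B_k-EB_k).
$$
Since $l\ge m$, $\|EB_k-\Sigma\|$ is negligible. Expanding the centring and collecting the end effects gives, in operator norm,
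$$
\hat\Sigma=n^{-1}\sum_{k=1}^nB_k-(2l+1)n^{-2}S_nS_n^\top+O(l^2/n).
$$
Lemma A.2, applied to the matrices $\left(\begin{smallmatrix}0&\eta_k^\top\\ \eta_k&0\end{smallmatrix}\right)$, gives $|S_n|\le CL\sqrt n$. Hence
$$
\|\hat\Sigma-\Sigma-\Delta\|\le CL^4/n. \tag{A.11}
$$

For $u\in\mathcal U$, we have $|u^\top B_ku|\le CL^2|u|^2$. Lemma A.4 gives $\|u^\top B_ku\|_2\le CL^2u^\top Tu$. Since $|u|^2\le\sqrt n\,u^\top Tu$, Lemma A.2 yields
$$
|u^\top\Delta u|\le CL^5n^{-1/2}u^\top Tu. \tag{A.12}
$$

Now let $R=(\Sigma+\varepsilon I)^{-1/2}$. Then $|R\eta_k|^2\le1/\varepsilon$ and $E(R\eta_k)(R\eta_k)^\top\preceq CI$. It follows that $\|RB_kR\|\le CL^2/\varepsilon$ and $\|E(RB_kR)^2\|\le CL^4/\varepsilon$. By Lemma A.2,
$$
\|R\Delta R\|\le C\{L^{7/2}(n\varepsilon)^{-1/2}+L^5(n\varepsilon)^{-1}\}\to0 .
$$
With (A.11), this gives $\hat\Sigma\succeq(\Sigma-\varepsilon I)/2$. Consequently $0\preceq\hat\Sigma_+-\hat\Sigma\preceq\varepsilon I/2$. Both claims now follow, the second from (A.11), (A.12) and $|u|^2\le\sqrt n\,u^\top Tu$. $\square$

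**Proof of Theorem 2.** Let $\mathcal U$ contain all vectors $a_i$, $a_i\pm a_j$ and $\beta v_x$. Condition on data for which Lemma A.9 holds, and write $P^*$ for the conditional probability. For $0\le\theta\le1$, let $Z_\theta\sim N(0,\Lambda_\theta)$, where
$$
\Lambda_\theta=n\{\theta\hat\Sigma_++(1-\theta)\Sigma\}+L^8I\succeq(n/2)T^2 .
$$
Lemma A.6, with $\tau^2=n/2$ and $B=\hat\Sigma_+-\Sigma$, gives
$$
\Big|\frac d{d\theta}EH(Z_\theta)\Big|=\frac n2\left|\langle B,E\nabla^2H(Z_\theta)\rangle\right|\le C\Gamma^2L^9/\sqrt n .
$$

The added covariance $L^8I$ moves $M_t$ by at most $\Gamma L^4\sqrt m$, except with negligible probability. As in (A.6), removing it and replacing $H$ by the indicator costs at most $C\Gamma^2L^5/\sqrt n$.

For $x\notin\mathcal X$, Lemma A.9 gives $v_x^\top\hat\Omega_+v_x\le2s^2$, so these points can be discarded as in (A.8). Since $\Gamma=CL^{d+3}$, the Gaussian version of (A.9) now gives
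$$
\sup_{z\ge1/L}\Big|P^*\big(\max_x|\langle v_x,Z^*\rangle|\le z\big)-P(\|G_h\|\le z)\Big|\le\varrho_n:=\frac{CL^{4d+18}}{\sqrt n}. \tag{A.13}
$$

By (A4), $F$ is continuous, so $F(x)=1/2$ for some $x$. At this point $\operatorname{var}Y_x(X_0)\to1/4$, and (A3)(a) gives $\operatorname{var}G_h(x)\ge c$. The quantiles $c_\pm$ of $\|G_h\|$ at the levels $1-\gamma\pm2\varrho_n$ are therefore bounded away from zero. By (A.13), $c_-\le\hat c\le c_+$ with probability at least $1-C/n$.

We may assume $\|b_n\|\le L^{-3}$, since otherwise the claim is trivial. Theorem 1 shows that, up to $O(\varrho_n)$, the coverage probability lies between
$$
P(\|G_h\|\le c_--\|b_n\|)\quad\text{and}\quad P(\|G_h\|\le c_++\|b_n\|).
$$
By (A.10), both equal $1-\gamma+O(\varrho_n+L^3\|b_n\|)$. $\square$
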